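# SOFT BELLMAN COMPLETENESS OF BOUNDED FEATURES FORCES FINITE LUMPABLE PARTITIONS IN DETERMINISTIC MDPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Regularized value iteration with a linear critic is well specified when the critic's space is closed under the soft Bellman update. We ask what this closure requires of a Markov decision process (MDP) with one fixed reward and $d$ bounded state-action features. For deterministic transitions, with possibly continuous states and actions, we prove that the states occurring as successors have a finite lumpable partition. After relabeling actions and shaping the reward, they form a finite-state MDP. With $A$ actions, at most $A^d$ blocks are needed, and this bound is attained. The proof counts complex zeros of the softmax normalizing constant. These counts are integers, yet closure makes them depend affinely on the features. The method also applies to stochastic transitions. When they have finite support and the action features at each state are affinely independent, closure is equivalent to linearity of the reward, of the expected next mean feature, and of the transition probabilities into an explicit partition. The structural results concern exact closure, and the finiteness conclusion fails for the unregularized maximum.

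## 1 INTRODUCTION

A linear critic can be fitted without bias when its regression targets remain in its span. Linear MDPs guarantee this by making every transition probability linear in the features (Jin et al., 2020). Linear Bellman completeness asks only for closure under the optimal update (Zanette et al., 2020). Between them lies closure under the soft update used in entropy- and KL-regularized control (Geist et al., 2019). It is equivalent to closure under evaluation of every log-linear policy, the exact form of the restricted closedness assumption in actor–critic theory (Zanette et al., 2021). This condition involves one reward and a finite-dimensional family of policies. Which environments can satisfy it?

Much of the literature studies what can be learned once closure is granted. Efficient algorithms under linear Bellman completeness are known for few actions (Golowich & Moitra, 2024), for deterministic transitions (Wu et al., 2025; Mhammedi et al., 2026), and for general finite action sets under a coefficient bound (Fan, 2026). Converse results start from richer hypotheses. Chen & Jiang (2019) relate completeness of a prescribed aggregation to bisimulation. Weisz et al. (2023) extract linear structure from realizability of the values of all policies. Our starting point is Anonymous (2027), who shows that a state-value space containing the constants on a finite MDP comes from a lumpable partition if it is closed under optimal updates with independently chosen rewards for all actions.

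That argument uses the independent rewards to isolate actions and to build block indicators. Neither step is available when actions share features and the reward is fixed. We use the complex zeros of the softmax normalizing constant instead. Every linear relation among soft values is inherited by the multiplicities of these zeros. Since multiplicities are integers, a partition emerges even when its indicators are not represented and the state space is a continuum.

We prove the following results, all for bounded features.

(1) **Deterministic transitions.** Soft completeness forces a finite lumpable partition of the successor states, for arbitrary action spaces. A converse holds after block indicators are added to the features. With $A$ actions and $d$ features, the worst-case number of blocks is exactly $A^d$.

(2) **Stochastic transitions.** Call the law of the centered action features at a state its *type*. Soft completeness allows only finitely many successor types when the numbers of actions and successors are bounded. The same holds almost everywhere under additive Gaussian noise whose mean covers an open set. For finitely supported transitions and affinely independent action features, completeness makes the law of the next type linear.

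(3) **Realizability.** In episodic MDPs with finitely supported transitions, affinely independent action features and distinct types, linear action values for all log-linear policies imply linear action values for all Markov policies.

In the deterministic case, soft completeness makes the feature process an affine, or compound autoregressive, chain (Darolles et al., 2006). The closest structural result we know is by Krühner & Larsson (2018), who show that continuous-time affine processes on compact sets have no diffusion and a grid-like jump structure. That result concerns the generator, which a discrete-time chain need not have. Our treatment of affinely independent features borrows the factorization viewpoint of Ritt (1927).

## 2 PRELIMINARIES

### 2.1 Soft Bellman Updates and Represented Action Values

The state space $S$ and action space $\mathcal A$ are standard Borel, and all maps are measurable. Fix a transition kernel $P$, a bounded reward $r$, a discount $\gamma\in(0,1)$, a temperature $\tau>0$ and a reference policy $\pi_0$. Write $(Pg)(s,a)=\int g(s')P(ds'\mid s,a)$. When every $P(\cdot\mid s,a)$ has finite support, $S^+$ denotes the union of these supports, the *successor states*.

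Throughout, $\phi:S\times\mathcal A\to\mathbb R^d$ is bounded, and each $\phi(s,a)$ lies in the support of the law of $\phi(s,\cdot)$ under $\pi_0(\cdot\mid s)$. For finite $\mathcal A$, we take $\pi_0>0$. The represented action values are
$$\mathcal Q=\{c+\theta\cdot\phi: c\in\mathbb R,\ \theta\in\mathbb R^d\}.$$
The soft value and soft Bellman update of $q$ are
$$V_q(s)=\tau\log\mathbb E_{a\sim\pi_0(\cdot\mid s)}e^{q(s,a)/\tau},\qquad \mathcal Tq=r+\gamma PV_q .$$

**Definition 1 (Soft Bellman completeness).** The space $\mathcal Q$ is soft Bellman complete if $\mathcal T\mathcal Q\subseteq\mathcal Q$.

Let $\Lambda_s(\theta)=\log\mathbb E_{\pi_0}e^{\theta\cdot\phi(s,a)}$, and write $\Lambda(\theta)$ for the function $s\mapsto\Lambda_s(\theta)$. The log-linear policies are $\pi_\theta(da\mid s)\propto e^{\theta\cdot\phi(s,a)}\pi_0(da\mid s)$.

**Lemma 2 (Equivalent forms).** *The following are equivalent.*

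*(i) $\mathcal Q$ is soft Bellman complete.*

*(ii) $\mathcal T(\theta\cdot\phi)\in\mathcal Q$ for a set of $\theta$ of positive Lebesgue measure.*

*(iii) $r\in\mathcal Q$, and $P\Lambda(\theta)\in\mathcal Q$ for all $\theta$.*

*(iv) $r+\gamma P\,\mathbb E_{\pi_\theta}q\in\mathcal Q$ for all $q\in\mathcal Q$ and all $\theta$.*

Condition (iv) involves no regularization, so our results also apply to unregularized actor–critic methods. By (ii), one membership query at a Gaussian $\theta$ decides completeness almost surely.

We call the model a *linear MDP* if $r\in\mathcal Q$ and $P\mathbf 1_E\in\mathcal Q$ for all measurable $E$, with no norm conditions. Linear MDPs satisfy (iii). In turn, (iii) implies ordinary linear Bellman completeness, because $\Lambda_s(t\theta)/t\to\sup_a\theta\cdot\phi(s,a)$ as $t\to\infty$. By the theorem of Anonymous (2027), a universally complete state-value space $F$ gives a soft complete space $F^{\mathcal A}$ for uniform $\pi_0$ and any represented reward. Our hypothesis is therefore weaker than universal completeness.

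### 2.2 Types and Lumpability

Split the features into a mean and a centered part:
$$m(s)=\mathbb E_{\pi_0}\phi(s,a),\qquad \alpha(s,a)=\phi(s,a)-m(s).$$
The *type* $\nu_s$ of $s$ is the law of $\alpha(s,a)$ under $\pi_0(\cdot\mid s)$. For a centered, compactly supported law $\nu$, let
$$Z_\nu(\theta)=\int e^{\theta\cdot\alpha}\,\nu(d\alpha),\qquad K_\nu=\log Z_\nu .$$
Writing $K_s=K_{\nu_s}$, we have
$$\Lambda_s(\theta)=\theta\cdot m(s)+K_s(\theta),\qquad \nabla K_s(0)=0. \tag{1}$$
If actions are named by their centered features, every log-linear policy acts identically at states of the same type.

**Definition 3 (Lumpable partition).** Suppose transitions are deterministic, with next state $f(s,a)$. A partition of $S^+$ with block map $\kappa$ is *lumpable* if all states in a block $c$ have the same type $\nu_c$, and
$$\kappa(f(s,a))=\delta\big(\kappa(s),\alpha(s,a)\big)\qquad(s\in S^+,\ a\in\mathcal A)$$
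for maps $\delta(c,\cdot)$ that are locally constant on $\operatorname{supp}\nu_c$.

This is the usual transition condition (Givan et al., 2003), with the relabeling of actions allowed in MDP homomorphisms (Ravindran, 2004). Local constancy is automatic for finite $\mathcal A$.

## 3 STRUCTURAL CONSEQUENCES OF SOFT BELLMAN COMPLETENESS

We first show that closure leaves room for only finitely many types. We then refine the types until they are stable under transitions.

### 3.1 From Bellman Closure to Finitely Many Types

**Zero Counts.** For $u\in\mathbb R^d$ and $z\in\mathbb C$, let $n_\nu(u,z)$ be the multiplicity of $z$ as a zero of the entire function $t\mapsto Z_\nu(tu)$.

**Lemma 4 (Zero counts are linear coordinates).** *Consider centered, compactly supported laws on $\mathbb R^d$.*

*(a) For finitely many real $c_j$, we have $\sum_jc_jK_{\nu_j}\equiv0$ if and only if $\sum_jc_jn_{\nu_j}\equiv0$.*

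*(b) Let $\mathcal N$ be a family of such laws, supported in a common ball, whose functions $K_\nu$ span a finite-dimensional space $U$. Then $\mathcal N$ is finite.*

*(c) If, in addition, each law in $\mathcal N$ has at most $A$ atoms, then an affine subspace of $U$ of dimension $e$ contains at most $A^e$ of the functions $K_\nu$.*

*Proof idea:* Zero counts are residues of the derivative of $K_\nu(tu)$, and Hadamard factorization recovers $K_\nu$ from them. They place the functions $K_\nu$ in a lattice, whose bounded subsets are finite. Full proofs for this section are in Appendix A.

**Passing Through the Kernel.** Completeness controls averages of $K_{s'}$ over next states. Under each of the following conditions, these averages constrain the individual types.

- **(D)** Transitions are deterministic.
- **(B)** $\mathcal A$ is finite, and there is a finite $B$ such that every $P(\cdot\mid s,a)$ is supported on at most $B$ states.
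- **(G)** $S=\mathbb R^n$ and $s'=f(s,a)+\xi$, where $\xi$ has a fixed nondegenerate Gaussian law and the range of $f$ has nonempty interior.

**Theorem 5 (Finitely many types).** *Suppose the functions $P\Lambda(\theta)$, $\theta\in\mathbb R^d$, span a finite-dimensional space, as they do under soft completeness. Under (D) or (B), the states in $S^+$ have finitely many types. Under (G), the states outside a Lebesgue null set have finitely many types.*

*Proof idea:* Under (D) and (G), $P$ is injective on the relevant functions, and Lemma 4(b) applies. Under (B), zeros cannot cancel in a positive average, so along each line they are confined to a fixed discrete set. They therefore stay constant in a connected family of admissible transition rows. O-minimality shows that finitely many such families suffice.

Some condition on $P$ is needed, since a linear MDP with diffuse transitions can have a continuum of types.

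### 3.2 Exact Characterization for Deterministic Transitions

States of the same type may lead to different types later. The next result shows that only finitely much additional information matters.

**Theorem 6 (Deterministic characterization).** *Assume (D). If $\mathcal Q$ is soft Bellman complete, then*

*(i) $r$ and the coordinates of $m\circ f$ belong to $\mathcal Q$, and*

*(ii) $S^+$ has a finite lumpable partition.*

*If $|\mathcal A|=A<\infty$, the partition can be chosen with at most $A^d$ blocks.*

*Conversely, if (i) and (ii) hold, then adjoining the features $\mathbf 1\{\kappa(f(s,a))=c\}$ gives a soft Bellman complete space.*

Thus a deterministic MDP admits bounded soft complete features exactly when it admits bounded features satisfying (i) and (ii). Such an MDP is a finite automaton that drives a linear register $m$.

*Proof idea:* Both $m(s')$ and $K_{s'}$ are affine in the current feature, with linear parts $M$ and $L$. Only the feature modulo $\bigcap_t\ker LM^t$ can affect future types. Each future step reveals some new directions, and Lemma 4(c) allows at most $A$ possibilities per direction. There are at most $d$ directions in total.

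**Proposition 7 (The bound is attained).** *For all $A\ge2$ and $d\ge1$, there is a deterministic MDP with $A$ actions, a reference policy and $d$ soft complete features for which every lumpable partition has $A^d$ blocks.*

Under universal completeness, the number of blocks equals the dimension of the state-value space (Anonymous, 2027). Shared features can therefore compress a quotient exponentially, although under (D) they cannot make it infinite.

### 3.3 Exact Characterization for Stochastic Transitions

**Theorem 8 (Stochastic characterization).** *Soft completeness requires that $r$ and the coordinates of $Pm$ lie in $\mathcal Q$. Assume that they do.*

*(a) If transitions have finite support, then $\mathcal Q$ is soft Bellman complete if and only if, for every $(u,z)$, the expected zero count $\mathbb E[n_{\nu_{s'}}(u,z)\mid s,a]$ belongs to $\mathcal Q$.*

*(b) Suppose either that transitions have finite support and each set $\{\phi(s,a):a\in\mathcal A\}$ is affinely independent, or that $P$ is arbitrary, $|\mathcal A|=2$ and $\pi_0$ is uniform. Then $\mathcal Q$ is soft Bellman complete if and only if*
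$$\Pr(\nu_{s'}\in E\mid s,a)\in\mathcal Q\quad\text{for every Borel set $E$ of types}.$$
*If distinct states also have distinct types, this holds exactly when the model is a linear MDP.*

*Proof idea:* Part (a) follows from Lemma 4. For (b), an exponential sum with at least three affinely independent exponents is irreducible, so different types cannot cancel in a linear relation. Two-point types are separated by their poles, or by their moments when $P$ is arbitrary.

Part (a) covers every finite MDP. Affine independence holds for two actions, for generic features when $|\mathcal A|\le d+1$, and whenever $\mathcal Q$ contains a separate bias for each action.

## 4 CONSEQUENCES FOR PLANNING AND REALIZABILITY

### 4.1 Exact Quotient Planning

The reward may depend on the register $m$, which can take infinitely many values. Potential-based shaping (Ng et al., 1999) removes this dependence. Let $Q^{\pi_0},V^{\pi_0}$ be the ordinary values of $\pi_0$, and let $V^*$ be the optimal soft value.

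**Corollary 9 (Finite quotient).** *Assume (D) and soft completeness, and take the partition of Theorem 6. There is $w\in\mathbb R^d$ such that*
$$r(s,a)+\gamma V^{\pi_0}(f(s,a))-V^{\pi_0}(s)=w\cdot\alpha(s,a). \tag{2}$$
*On $S^+$ we have $V^*=V^{\pi_0}+v\circ\kappa$, where $v$ is the unique solution of the finite system*
$$v(c)=\tau\log\int\exp\Big(\frac{w\cdot\alpha+\gamma v(\delta(c,\alpha))}{\tau}\Big)\nu_c(d\alpha). \tag{3}$$
*Moreover, the following hold on $S^+$.*

*(a) If $\mathcal A$ is connected and $\phi$ is continuous in $a$, actions do not affect the next block. The optimal soft policy is then proportional to $\pi_0\,e^{Q^{\pi_0}/\tau}$.*

*(b) If $\mathcal A$ is finite and $\mathcal Q$ contains the action indicators, then $\pi_0$ and every $\pi_\theta$ depend only on the state of one finite automaton that reads the actions.*

Under (a), the control problem reduces to a contextual bandit. Part (b) applies to autoregressive generation of unbounded length. A bounded linear critic with token biases can be soft complete only if the reference model is finite-state after its first token. Proofs for this section are in Appendix B.

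### 4.2 An Obstruction That Does Not Depend on the Features

**Corollary 10.** *Let $\mathcal A$ be finite. Suppose either that (B) holds and the gaps $r(s,a)-r(s,a')$ take infinitely many values on $S^+$, or that (G) holds and some gap is a continuous nonconstant function of $s$. Then for every $k$ there is $\varepsilon_k>0$ such that every function space $W$ of dimension at most $k$ satisfies*
$$\sup_{|t|\le1}\operatorname{dist}_\infty\big(\mathcal T(tr),W\big)\ge\varepsilon_k .$$
*In particular, no finite set of bounded features is soft Bellman complete.*

The history MDP of a partially observed problem with finitely many actions and observations satisfies (B). In the tiger problem (Kaelbling et al., 1998), repeated listening produces infinitely many reward gaps between the two doors. Hence no bounded finite-dimensional encoding of its histories is soft complete.

### 4.3 Realizability for Log-Linear Policies

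Analyses of natural policy gradient measure how well the critic fits the values of log-linear policies (Agarwal et al., 2021). Consider an undiscounted episodic MDP with bounded features $\phi_h$, spaces $\mathcal Q_h$, and a separate policy parameter $\theta_h$ at each layer $h$. We do not assume completeness here.

**Theorem 11 (Log-linear realizability).** *Suppose $Q_h^\pi\in\mathcal Q_h$ for every $h$ and every log-linear $\pi$.*

*(a) Suppose the transition into layer $h$ satisfies (D), (B) or (G). For each log-linear $\pi$, the law of the advantage $Q^\pi_h(s,a)-V_h^\pi(s)$ under $a\sim\pi$ takes finitely many values as $s$ ranges over successor states, excluding a null set in case (G).*

*(b) Suppose transitions have finite support and the action features at each state are affinely independent. Then $Q_h^{\pi'}\in\mathcal Q_h$ for every Markov policy $\pi'$ under which the law of $\alpha(s,a)$ depends only on the layer and type of $s$. If states within each layer have distinct types, this covers all Markov policies.*

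*Proof idea:* If $Q_h^\pi=c+w\cdot\phi_h$, varying $\theta_h$ shows that the directional derivative $\partial_wK_s(\theta)$ has a linear backup. This one derivative carries enough information for the arguments of Section 3.

## 5 BOUNDARY EXAMPLES

**The maximum does not force finiteness.** Let $S=(0,1]$, $\mathcal A=\{1/2,1\}$ and $f=\phi=r=sa$, with uniform $\pi_0$. Since $\max_a\theta sa=s\max(\theta/2,\theta)$, ordinary linear Bellman completeness holds. The type of $s$ is uniform on $\{\pm s/4\}$, so there is a continuum of types.

**Boundedness is needed.** Let $S=\{1,2,\dots\}$, let $\pi_0(\cdot\mid s)$ be Poisson with mean $s$, and put $f=\phi=a+1$ and $r=0$. Then $\Lambda_s(\theta)=\theta+s(e^\theta-1)$ is affine in $s$. Soft completeness holds, and all types are distinct.

The next two examples have zero reward and two root states with constant feature $(1,0)$. Their successors have features $(0,\alpha)$ with $\alpha$ centered, and move to an absorbing state with feature zero. The space is soft complete whenever $\mathbb EK_{s'}$ agrees at the two roots. The linearity conclusion of Theorem 8(b) fails whenever their laws of the next type differ.

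**Affine independence is needed.** Use three actions with reference weights $(1/4,1/2,1/4)$, and let $\nu$ be uniform on $\{\pm1\}$. One root leads to type $\nu$. The other leads with equal probability to $\nu*\nu$ or to the point mass at zero. Both averages equal $K_\nu$.

**Finite support is needed with three actions.** Let $\nu$ be uniform on the vertices of a centered scalene triangle in the plane. One root leads to a uniformly rotated copy of $\nu$, and the other to a uniformly rotated mirror image. Both averages equal the mean of $K_\nu$ over the circle of radius $|\theta|$. The two roots reach disjoint sets of types.

## 6 CONCLUSION

For deterministic MDPs with bounded features, a finite lumpable partition is forced without a finite state space or independently chosen action rewards. Closure under the soft update for one reward suffices, and with $A$ actions the exact bound is $A^d$ blocks. The same zero counts characterize soft completeness in every finite MDP. We have not given a structural characterization for arbitrary diffuse kernels, and Corollary 10 gives no rate for $\varepsilon_k$. A quantitative theory of approximate closure remains to be developed.

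## A PROOFS OF THE STRUCTURAL RESULTS

We use two published results.

**Hadamard factorization** (Boas, 1954). If $E$ is entire of exponential type and $E(0)=1$, then its zeros, listed with multiplicity, satisfy $\sum|z|^{-2}<\infty$, and $E(t)=e^{E'(0)t}\prod_z(1-t/z)e^{t/z}$.

**O-minimality** (Wilkie, 1996; van den Dries, 1998). A subset of $\mathbb R^N$ defined by a first-order formula using real constants, $+$, $\times$, $<$ and $\exp$ has finitely many connected components.

We also use an elementary membership test. A function lies in a finite-dimensional function space $W$ exactly when it is annihilated by every finite combination of point evaluations that annihilates $W$. Call a finite sum $\sigma=\sum_ic_iP(\cdot\mid s_i,a_i)$ a *$W$-relation* if $\sum_ic_iq(s_i,a_i)=0$ for all $q\in W$. Then
$$Pg\in W\iff\int g\,d\sigma=0\ \text{ for every $W$-relation }\sigma. \tag{4}$$

### A.1 Proof of Lemma 2

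Suppose $|\phi|\le R$. For complex $\theta$ with $R|\operatorname{Im}\theta|<1$, the real part of $\mathbb E_{\pi_0}e^{\theta\cdot\phi}$ is at least $e^{-R|\theta|}\cos1$. Hence $\Lambda_s$ is holomorphic there and locally bounded uniformly in $s$. It follows that $P\Lambda(\theta)(s,a)$ is real analytic in $\theta$ and can be differentiated under the integral. Also,
$$\mathcal T(c+\theta\cdot\phi)=r+\gamma c+\gamma\tau P\Lambda(\theta/\tau).$$
This gives (iii)⇒(i)⇒(ii).

Assume (ii), and let $\ell$ be a finite combination of evaluations annihilating $\mathcal Q$. The analytic function $\theta\mapsto\ell(\mathcal T(\theta\cdot\phi))$ vanishes on a set of positive measure, hence everywhere. Setting $\theta=0$ gives $\ell(r)=0$, and (iii) follows.

Finally, $\nabla\Lambda_s(\theta)=\mathbb E_{\pi_\theta}\phi(s,a)$. Thus (iv) says that $r$ and the coordinates of $P\nabla\Lambda(\theta)$ lie in $\mathcal Q$. Since $\Lambda(0)=0$, differentiating or integrating in (4) shows that this is equivalent to (iii). □

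### A.2 Proof of Lemma 4

(a) Fix $u$ and put $E_j(t)=Z_{\nu_j}(tu)$. If $\sum_jc_jK_{\nu_j}\equiv0$, then $\sum_jc_jE_j'/E_j$ vanishes on $\mathbb R$, hence as a meromorphic function. Its residue at $z$ is $\sum_jc_jn_{\nu_j}(u,z)$.

Conversely, $E_j$ has exponential type, $E_j(0)=1$ and $E_j'(0)=0$. For small real $t$, Hadamard factorization gives the absolutely convergent expansion
$$K_{\nu_j}(tu)=\sum_zn_{\nu_j}(u,z)\big[\log(1-t/z)+t/z\big].$$
If $\sum_jc_jn_{\nu_j}\equiv0$, then $\sum_jc_jK_{\nu_j}(tu)$ vanishes for small $t$, and for all real $t$ by analyticity. Since $u$ is arbitrary, (a) follows.

(b) By the forward direction of (a), each map $K_\nu\mapsto n_\nu(u,z)$ extends to a linear functional on $U$. By the reverse direction, these functionals separate points. Some $\dim U$ of them therefore form a coordinate system, in which every $K_\nu$ has integer coordinates.

If the supports lie in the ball of radius $R$ about zero, then $|K_\nu(\theta)|\le R|\theta|$. Evaluations at finitely many $\theta$ form another coordinate system, so the family is bounded in $U$. It is therefore finite, and $K_\nu$ determines $\nu$.

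(c) After merging equal exponents, $Z_\nu(tu)=\sum_{i=1}^kp_ie^{\lambda_it}$ with $k\le A$, $p_i>0$ and distinct $\lambda_i$. If its derivatives of orders $0,\dots,k-1$ vanished at $z$, the Vandermonde matrix would force $p_ie^{\lambda_iz}=0$. Hence $0\le n_\nu\le A-1$. On an affine subspace of dimension $e$, some $e$ of the functionals in (b) determine the point. Each takes at most $A$ values on the family. □

### A.3 Proof of Theorem 5

By (1), the functions $PK(\theta)$ span a finite-dimensional space. Equality of row and column rank shows that the functions
$$\theta\mapsto\int K_{s'}(\theta)\,P(ds'\mid s,a),\qquad (s,a)\in S\times\mathcal A, \tag{5}$$
do so as well.

*Case (D).* These functions are the $K_s$ with $s\in S^+$. Apply Lemma 4(b).

*Case (G).* Let $\varrho$ be the Gaussian density, and suppose $g$ is bounded with $Pg=0$. Then $\int g(x)\varrho(x-y)\,dx=0$ for an open set of $y$. Up to a positive factor and an invertible linear change of $y$, this integral is the Laplace transform of $g\varrho$. Hence $g=0$ almost everywhere.

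The functions $s\mapsto K_s(\theta)$ therefore span a finite-dimensional space modulo null sets. Choose a basis indexed by $\theta_1,\dots,\theta_k$. Outside one null set,
$$K_s(\theta)=\sum_ic_i(\theta)K_s(\theta_i)\qquad\text{for all }\theta\in\mathbb Q^d.$$
For these $s$, the restrictions of $K_s$ to $\mathbb Q^d$ span a space of dimension at most $k$. By continuity, so do the $K_s$ themselves. Apply Lemma 4(b).

*Case (B).* Finitely many functions (5) span all the others. Thus all of them lie in the span of $K_{\mu_1},\dots,K_{\mu_k}$ for some fixed types $\mu_l$.

For $b\le B$, consider numbers $p_1,\dots,p_b>0$ and centered laws $\nu_1,\dots,\nu_b$, each parametrized by $|\mathcal A|$ points and their probabilities. Let $\Omega_b$ be the set of parameters satisfying
$$\exists c\in\mathbb R^k\ \ \forall\theta\in\mathbb R^d:\qquad\sum_jp_jK_{\nu_j}(\theta)=\sum_lc_lK_{\mu_l}(\theta).$$
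By o-minimality, $\Omega_b$ has finitely many connected components.

Fix $u$, and let $D_u\subset\mathbb C$ be the closed discrete zero set of $\prod_lZ_{\mu_l}(tu)$. On $\Omega_b$, Lemma 4(a) gives $\sum_jp_jn_{\nu_j}(u,z)=0$ for $z\notin D_u$. All terms are nonnegative and $p_j>0$, so no $Z_{\nu_j}(tu)$ vanishes outside $D_u$.

For $z\in D_u$, take a circle about $z$ whose closed disc meets $D_u$ only at $z$. The argument principle on this circle expresses $n_{\nu_j}(u,z)$ as a continuous function on $\Omega_b$. It is therefore constant on each component. This holds for all $(u,z)$, so Lemma 4(a) makes $\nu_j$ constant on each component. Every successor type occurs as some $\nu_j$ on some $\Omega_b$, which proves finiteness. □

### A.4 Proof of Theorem 6

**Affine updates.** Assume completeness. By Lemma 2 and (1), $r$, the coordinates of $m\circ f$, and each function $(s,a)\mapsto K_{f(s,a)}(\theta)$ belong to $\mathcal Q$. This proves (i).

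Let $X=\phi(S\times\mathcal A)$ and $U=\operatorname{span}\{K_s:s\in S^+\}$. Expressing $\phi(s,a)$ in an affine basis chosen from $X$ gives
$$m(f(s,a))=M\phi(s,a)+b,\qquad K_{f(s,a)}=L\phi(s,a)+K^0, \tag{6}$$
where $M$ is a matrix, $L:\mathbb R^d\to U$ is linear, and $K^0\in U$.

By Theorem 5, the continuous map $x\mapsto Lx+K^0$ takes finitely many values on $X$. It takes the same values on the closure $\bar X$ and is locally constant there. Write $\nu(x)$ for the corresponding type.

Choose one point $\alpha_\nu\in\operatorname{supp}\nu$ for each successor type, and define
$$G(x)=Mx+b+\alpha_{\nu(x)}\qquad(x\in\bar X).$$
If $x=\phi(s,a)$, then $G(x)$ lies in the support of the feature law at $f(s,a)$, hence in $\bar X$. Since $G$ is continuous on $\bar X$, it maps $\bar X$ into itself.

**Counting the relevant features.** Put $N_0=\mathbb R^d$ and $N_t=\bigcap_{i<t}\ker LM^i$. By the Cayley–Hamilton theorem, $N=N_d$ satisfies $MN\subseteq N\subseteq\ker L$.

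Let $x,x'\in\bar X$ with $x-x'\in N_t$. We claim that $G^ix-G^ix'=M^i(x-x')$ for $i\le t$. If this holds for some $i<t$, then $LM^i(x-x')=0$ gives $\nu(G^ix)=\nu(G^ix')$, and the identity for $i+1$ follows. Consequently,
$$K_{\nu(G^tx)}-K_{\nu(G^tx')}=LM^t(x-x'). \tag{7}$$
Within one class of $\bar X$ modulo $N_t$, the type $\nu(G^tx)$ therefore determines the class modulo $N_{t+1}$. There are finitely many types, so $\bar X$ has finitely many classes modulo $N$. Each meets $X$, because a finite subset of $\mathbb R^d/N$ is closed.

Now let $|\mathcal A|=A$. By (7), the functions $K_{\nu(G^tx)}$ arising from one class lie in an affine subspace of dimension
$$\dim LM^tN_t=\dim N_t-\dim N_{t+1}.$$
Applying Lemma 4(c) for $t=0,\dots,d-1$ bounds the number of classes modulo $N$ by $A^{d-\dim N}\le A^d$.

**The partition.** For $s\in S^+$, define
$$\kappa(s)=\big(\nu_s,\ m(s)+N\big).$$
By (6) and $MN\subseteq N\subseteq\ker L$, the label $\kappa(f(s,a))$ depends only on $\phi(s,a)+N$. The number of labels is thus at most the number of classes just counted.

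For a state $s$ in block $c$ and $\alpha\in\operatorname{supp}\nu_c$, the point $m(s)+\alpha$ belongs to $\bar X$. Its class modulo $N$ depends only on $(c,\alpha)$. Let $\delta(c,\alpha)$ be the next label determined by that class. The class is continuous in $\alpha$ and takes finitely many values, so $\delta(c,\cdot)$ is locally constant. This proves (ii).

**Converse.** An element of the enlarged space has the form $q=\theta\cdot\phi+\eta\circ\kappa\circ f$, with $\eta$ a function on blocks. For $s\in S^+$,
$$q(s,a)=\theta\cdot m(s)+\theta\cdot\alpha(s,a)+\eta\big(\delta(\kappa(s),\alpha(s,a))\big).$$
The law of $\alpha(s,a)$ depends only on $\kappa(s)$. Hence $V_q=\theta\cdot m+\eta'\circ\kappa$ on $S^+$ for some $\eta'$. By (i), $r+\gamma V_q\circ f$ belongs to the enlarged space. □

### A.5 Proof of Proposition 7

Let $\mathcal A=\{0,\dots,A-1\}$, $S=\mathcal A^d$, $r=0$, and
$$f(s,a)=\phi(s,a)=(a,s_1,\dots,s_{d-1}).$$
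Let $\pi_0(\cdot\mid s)$ be the law of a sum of $A-1$ independent Bernoulli variables, of which $s_d$ have mean $1/3$ and the rest have mean $1/2$. Then
$$\Lambda_s(\theta)=\sum_{i=2}^d\theta_is_{i-1}+s_d\log\frac{2+e^{\theta_1}}3+(A-1-s_d)\log\frac{1+e^{\theta_1}}2 .$$
This is affine in $s$. Since $f=\phi$, Lemma 2 gives completeness. Also $S^+=S$.

The action variance $2s_d/9+(A-1-s_d)/4$ determines $s_d$. Two states in one block of a lumpable partition therefore have the same last coordinate, and the same centered feature for each action. Their successors under a common action again share a block. Repeating this argument shows that all $d$ coordinates agree. Every block is a singleton. □

### A.6 Independence of Simplex Types

**Lemma 12.** *Let $\nu_1,\dots,\nu_J$ be distinct centered laws, each with affinely independent support. If $\sum_jc_j\partial_wK_{\nu_j}\equiv0$ for some $w\in\mathbb R^d$, then $c_j=0$ whenever $w\cdot\alpha$ is not identically zero on $\operatorname{supp}\nu_j$.*

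*Proof.* Let $\Gamma\subset\mathbb R^d$ be the additive group generated by all atoms. It is free of finite rank. The exponential sums with exponents in $\Gamma$ form a Laurent polynomial ring $\mathbb C[\Gamma]$, which has unique factorization and whose units are the monomials. The Newton polytope of a sum is the convex hull of its exponents. Newton polytopes add under multiplication.

*Irreducibility.* Let $Z=\sum_{i=0}^kp_ie^{v_i\cdot\theta}$ have positive coefficients and affinely independent exponents in $\Gamma$, with $k\ge2$. Extend $g_i=v_i-v_0$, $1\le i\le k$, to a rational basis of $\mathbb Q\Gamma$. Choose an integer $D\ge1$ such that $\Gamma\subseteq\sum_i\mathbb Zg_i/D$. In the larger Laurent ring with variables $y_i=e^{g_i\cdot\theta/D}$, the sum $Z$ is a unit times
$$h+p_ky_k^D,\qquad h=p_0+p_1y_1^D+\dots+p_{k-1}y_{k-1}^D .$$
The polynomial $h$ is nonconstant. It is squarefree, since a repeated factor would divide $\partial h/\partial y_1=Dp_1y_1^{D-1}$, whereas $y_1\nmid h$. Eisenstein's criterion in $y_k$ shows that $h+p_ky_k^D$ is irreducible. Any factorization of $Z$ therefore has a monomial factor, so $Z$ is irreducible in $\mathbb C[\Gamma]$.

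*Laws with at least three atoms.* Write $Z_j=Z_{\nu_j}$, and suppose $\nu_i$ has at least three atoms. Then $Z_i$ divides no other $Z_j$. If $\nu_j$ has at most two atoms, the dimension of its Newton polytope is too small. Otherwise $Z_j$ would be a monomial multiple of $Z_i$, and normalization and centering would give $\nu_i=\nu_j$.

Clear denominators in $\sum_jc_j\partial_wZ_j/Z_j=0$. If $c_i\ne0$, then $Z_i$ divides $\partial_wZ_i$. The exponents of $\partial_wZ_i$ are among those of $Z_i$, so the quotient is constant. Evaluation at zero shows that it is zero. Thus $w\cdot\alpha=0$ on $\operatorname{supp}\nu_i$.

*Laws with two atoms.* All remaining nonzero terms come from two-point laws. Orient the difference $e_j$ of the two atoms so that $w\cdot e_j>0$, and let $\beta_j$ be the corresponding log odds. The pairs $(\beta_j,e_j)$ are distinct, and
$$\partial_wK_{\nu_j}(\theta)=\text{const}+\frac{w\cdot e_j}{1+e^{-\beta_j-e_j\cdot\theta}} .$$
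Choose $u$ near $w$ so that the numbers $u\cdot e_j$ are positive and distinguish distinct vectors $e_j$. If some remaining $c_j$ is nonzero, take such an index with $u\cdot e_j$ largest. On the line $\theta=tu$, its term has a pole at $t=(-\beta_j+\mathrm i\pi)/(u\cdot e_j)$.

Terms with a smaller value of $u\cdot e_l$ have poles only farther from the real axis. Other terms with $e_l=e_j$ have poles with a different real part. The pole cannot cancel, a contradiction. □

### A.7 Proof of Theorem 8

By Lemma 2, (1) and (4), completeness holds exactly when $r\in\mathcal Q$ and every $\mathcal Q$-relation $\sigma$ satisfies
$$\int m\,d\sigma=0,\qquad\int K_s\,\sigma(ds)\equiv0. \tag{8}$$
For finitely supported $\sigma$, Lemma 4(a) converts the second identity into the corresponding identities for all zero counts. This proves (a).

For (b), we must show that the second identity in (8) holds exactly when the image of $\sigma$ under $s\mapsto\nu_s$ is zero. The reverse implication is immediate. Note that $\sigma(S)=0$ because $\mathcal Q$ contains the constants.

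In the affinely independent case, group the finitely many states in the support of $\sigma$ by type. Lemma 12, applied for all $w$, shows that each type other than the point mass at zero has total weight zero. The remaining type has weight zero because $\sigma(S)=0$.

In the two-action case, $\alpha(s,\cdot)=\pm u_s$ and $K_s(\theta)=\log\cosh(\theta\cdot u_s)$. Every positive even-order Taylor coefficient of $\log\cosh$ is nonzero. Since $u_s$ is bounded, expanding (8) near zero gives $\int(\theta\cdot u_s)^{2k}\sigma(ds)=0$ for all $\theta$ and $k\ge1$. Together with $\sigma(S)=0$, this shows that $\sigma$ annihilates every even polynomial in $u_s$. By the Stone–Weierstrass theorem, it annihilates every even continuous function of $u_s$. Its image on types is therefore zero. □

## B PROOFS FOR PLANNING AND REALIZABILITY

### B.1 Proof of Corollary 9

By Lemma 2(iv), the evaluation operator of $\pi_0$ preserves $\mathcal Q$. It is a sup-norm contraction, so $Q^{\pi_0}=c+w\cdot\phi$ for some $c,w$. Subtracting the mean under $\pi_0$ gives (2).

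The right side of (3) is a $\gamma$-contraction and has a unique fixed point $v$. For $V=V^{\pi_0}+v\circ\kappa$ and $s\in S^+$, equation (2) gives
$$r(s,a)+\gamma V(f(s,a))=V^{\pi_0}(s)+w\cdot\alpha(s,a)+\gamma v\big(\delta(\kappa(s),\alpha(s,a))\big).$$
Taking soft values and using (3) shows that $V$ solves the soft optimality equation on the forward-invariant set $S^+$. Its bounded solution is unique, so $V=V^*$.

In (a), $\operatorname{supp}\nu_c$ is the closure of a connected set. The locally constant map $\delta(c,\cdot)$ is therefore constant. Hence the optimal soft action value differs from $Q^{\pi_0}$ by a function of the state.

In (b), we may assume $|\mathcal A|\ge2$. For each $a'$, there is $\theta_{a'}$ with
$$\theta_{a'}\cdot\alpha(s,a)=\mathbf 1\{a=a'\}-\pi_0(a'\mid s).$$
Thus $\alpha(s,a')$ is the unique atom of $\nu_s$ on which $\theta_{a'}$ is positive, and its mass is $\pi_0(a'\mid s)$. The block determines these atoms and masses, and hence every $\pi_\theta$. The block and the action determine the next block. □

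### B.2 Proof of Corollary 10

Suppose the functions $\mathcal T(tr)$, $|t|\le1$, span a finite-dimensional space. The analytic continuation in Appendix A.1 extends this to all real $t$. Theorem 5, applied to the scalar feature $r$, then gives finitely many types. Reward gaps are differences of their atoms, so they take finitely many values.

This contradicts the hypothesis under (B). Under (G), the continuous gap takes finitely many values on a dense subset of $\mathbb R^n$. It must be constant, again a contradiction.

The span is therefore infinite-dimensional. Choose $k+1$ of these functions and $k+1$ state-action pairs whose evaluation matrix is nonsingular. Its entrywise distance $\varepsilon_k$ from the closed set of matrices of rank at most $k$ is positive. Approximants from $W$ have an evaluation matrix of rank at most $k$, which proves the bound. A soft complete space would contain $r$ and every $\mathcal T(tr)$. □

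### B.3 Proof of Theorem 11

(a) Write $Q_h^\pi=c+w\cdot\phi_h$, and let $\pi^t$ replace $\theta_h$ by $\theta_h+tw$. Let $k_s(t)$ be the logarithmic moment generating function of the advantage under $\pi$ at $s$. Since $Q_h^\pi$ does not depend on $\theta_h$,
$$Q_{h-1}^{\pi^t}-Q_{h-1}^{\pi}=Pk'(t).$$
The left side belongs to $\mathcal Q_{h-1}$. Integrating in (4) gives $Pk(t)\in\mathcal Q_{h-1}$ for all $t$. Apply Theorem 5 with reference policy $\pi_h$ and scalar feature $Q_h^\pi$. Its proof uses the features only at the target states, so it applies between two layers.

(b) Let $\mathcal H_h\subseteq\mathcal Q_h$ be the affine hull of the functions $Q_h^\pi$ over log-linear $\pi$. We prove $Q_h^{\pi'}\in\mathcal H_h$ by backward induction. At the last layer, every action value equals the reward.

The map $q\mapsto r_{h-1}+P\mathbb E_{\pi'}q$ is affine. It suffices to show that it sends each $q=Q_h^\pi=c+w\cdot\phi_h$, with $\pi$ log-linear, into $\mathcal H_{h-1}$. Varying only $\theta_h$ gives
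$$r_{h-1}+P\mathbb E_{\pi_0}q+P\partial_wK(\theta)\in\mathcal H_{h-1}\qquad\text{for all }\theta. \tag{9}$$
Let $W$ be the direction space of $\mathcal H_{h-1}$. Subtracting the case $\theta=0$ shows that $P\partial_wK(\theta)\in W$. By (4) and Lemma 12, every $W$-relation gives total weight zero to each type on which $w\cdot\alpha$ is not identically zero.

The function
$$g=\mathbb E_{\pi'}q-\mathbb E_{\pi_0}q=\mathbb E_{\pi'}[w\cdot\alpha]$$
depends only on the type, and it vanishes on all the remaining types. Every $W$-relation therefore annihilates $g$, so $Pg\in W$. Adding this to (9) at $\theta=0$ gives $r_{h-1}+P\mathbb E_{\pi'}q\in\mathcal H_{h-1}$. □
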